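# A Short Proof of Monotonicity and Control Limits in a Model of Incompatible Kidney Acceptance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kidney transplant can fail and return the patient to the waitlist, and the risk grows with donor–recipient incompatibility. Ren, Fu, and Marcus modeled the acceptance decision as a Markov decision process (MDP). Assuming monotone rewards, failure probabilities, and transition laws, and that a failed transplant leaves the patient stochastically worse off than waiting, they proved that the value function is monotone. We replace their case analysis with one observation: letting the decision maker raise the failure probability does not change the value. In the enlarged problem, a worse state has fewer options and each option is worth no more, which gives monotonicity in all three state variables at once. The argument needs a weaker hypothesis on kidney offers than the original. We then derive the match-based and kidney-based control limits and, under three further conditions, the patient-based control limit.

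## 1. Introduction

A patient waiting for a kidney must weigh each offer against the prospect of a better one and the risk of deteriorating in the meantime. Desensitization makes incompatible kidneys usable, but at a higher risk of early graft loss. Ren, Fu, and Marcus (2022) describe this trade-off by an MDP whose state consists of the patient's condition, the quality of the kidney, and the mismatch level. Their main structural result (their Theorem 2) says that, under natural monotonicity assumptions, the optimal value does not increase when the patient or the kidney gets worse. Their three control limit theorems rest on it.

In the setting of liver transplantation, Alagoz et al. (2004, 2007) obtained such results for models in which transplantation ends the process. For general MDPs, the usual method shows that the Bellman operator preserves monotonicity because the value of each action is monotone (Puterman, 2014; Smith & McCardle, 2002). Krishnamurthy (2022) relaxes the supermodularity conditions for monotone policies but retains this step.

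When transplants can fail, the value of accepting need not be monotone. If success with a given kidney is worth less than a return to the waitlist, a higher failure probability makes that kidney more valuable; Section 4 gives an example. Ren et al. deal with this by constructing an acceptance threshold at each step of value iteration, examining the four combinations of optimal actions at adjacent patient states, and proving a separate lemma for the average over offers. We know of no other proof of their theorem.

We instead let the decision maker choose any failure probability between the true one and 1. The added choices never help, but they move the dependence on the true failure probability out of the payoff and into the feasible set. The classical argument for nested feasible sets (Stokey, Lucas, & Prescott, 1989, Chapter 4) then applies.

This paper contributes the following:

1. **In terms of method**, we prove the monotonicity theorem without thresholds and without distinguishing which action is optimal. The only tools are value iteration and summation by parts.
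2. **In terms of scope**, we recover Theorems 2–5 and Corollary 1 of Ren et al. for every discount factor in $[0,1]$. We use their assumptions, with two of the nine weakened. For the control limits, we shorten their estimates rather than introduce new ones.

Section 2 recalls the model, and Section 3 states the assumptions and results, numbered as in Ren et al. Section 4 solves a small example, and Section 5 concludes. Appendix A contains the proofs. Appendix B verifies optimality of the control limit policies when there is no discounting.

## 2. Model Formulation

The model is that of Ren et al. (2022).

### 2.1. States and Actions

A state is either an absorbing post-transplantation state $P$ or a triple $s=(h,k,m)$, in which larger coordinates are worse:

- **Patient state:** $h\in S_H=\{1,\dots,H+1\}$, with $H+1$ denoting death.
- **Kidney state:** $k\in S_K=\{1,\dots,K+1\}$, with $K+1$ denoting the absence of an offer.
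- **Mismatch level:** $m\in S_M=\{1,\dots,M\}$.

Waiting ($W$) is always feasible. Transplanting ($T$) is feasible when $k\le K$.

### 2.2. Dynamics

Under $W$, the next patient state $h'$ has law $\mathcal H(\cdot|h)$. Under $T$, the transplant fails with probability $\mathcal D(s)\in[0,1)$, and $h'$ then has law $\mathcal Q(\cdot|h)$. A successful transplant leads to $P$. Given $h'$, the next offer $(k',m')$ has probability $\mathcal K(k'|h')\mathcal M(m')$. Death is absorbing under $\mathcal H$ and $\mathcal Q$, and $\mathcal K(K+1|H+1)=1$.

For a kernel $\mathcal P$ and a function $f$, we write

$$
(\mathcal Pf)(h)=\sum_i\mathcal P(i|h)f(i),\qquad \bar{\mathcal P}(j|h)=\sum_{i\ge j}\mathcal P(i|h).
$$

### 2.3. Reward Functions

A successful transplant earns $r(s)\ge0$. Waiting, or a failed transplant, earns $c(h)\ge0$. Both rewards vanish at $h=H+1$, and nothing is earned in $P$. The expected one-period reward of $T$ is therefore

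$$
G(s)=(1-\mathcal D(s))\,r(s)+\mathcal D(s)\,c(h).
$$

The values of $r$ and $\mathcal D$ at $k=K+1$ play no role in the model. We set

$$
r(h,K+1,m)=0,\qquad \mathcal D(h,K+1,m)=1 .
$$

### 2.4. Objective Function

Let $f_\pi(s)$ be the expected total reward of a stationary policy $\pi$ started at $s$, with discount factor $\lambda\in[0,1]$. The value function is $V=\max_\pi f_\pi$, where the maximum is over the finitely many deterministic stationary policies. A policy is optimal if $f_\pi=V$.

## 3. Structural Results

Given a nonnegative function $U$ on $S_H\times S_K\times S_M$, define

$$
v_U(h)=\sum_{k,m}\mathcal K(k|h)\mathcal M(m)U(h,k,m),\qquad
w_U=c+\lambda\mathcal Hv_U,\qquad q_U=c+\lambda\mathcal Qv_U,
$$

$$
t_U(s)=(1-\mathcal D(s))\,r(s)+\mathcal D(s)\,q_U(h).
$$

Thus $w_U$, $q_U$, and $t_U$ are the values of waiting, of a failed transplant, and of accepting. The Bellman operator is

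$$
(BU)(s)=\begin{cases}\max\{w_U(h),\,t_U(s)\},&k\le K,\\ w_U(h),&k=K+1.\end{cases}
$$

We omit the subscript when $U=V$. The first result is standard for finite discounted MDPs (Puterman, 2014, Sections 6.2–6.3).

**Theorem 1.** *If $\lambda<1$, then $V=BV=\lim_{n\to\infty}B^n0$, and any stationary policy that attains the maximum in $BV$ at every state is optimal.*

**Remark 1.** Rewards are nonnegative, so each $f_\pi$ increases to its undiscounted value as $\lambda\uparrow1$. There are finitely many policies, so the same is true of $V$. Hence $V=BV$ also holds at $\lambda=1$, with values in $[0,\infty]$ and the convention $0\cdot\infty=0$.

When $V$ is finite, which is automatic for $\lambda<1$, let $A^*(s)$ be the set of feasible actions attaining the maximum in $(BV)(s)$.

Monotonicity in several variables is always meant coordinatewise. A kernel $\mathcal P$ is *stochastically increasing* if $\bar{\mathcal P}(j|h)$ is nondecreasing in $h$ for every $j$.

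**Assumption 1.** The reward $r$ is nonincreasing.

**Assumption 2.** The reward $c$ is nonincreasing.

**Assumption 3.** The failure probability $\mathcal D$ is nondecreasing.

These say that a worse state brings neither a higher reward nor a lower risk. Our convention at $k=K+1$ preserves Assumptions 1 and 3.

**Assumption 4.** Both $\mathcal H$ and $\mathcal Q$ are stochastically increasing.

**Assumption 5.** $\bar{\mathcal Q}(j|h)\ge\bar{\mathcal H}(j|h)$ for all $j$ and $h$.

Thus sicker patients have worse prospects, and a failed transplant is at least as harmful as a period of waiting.

**Assumption 6.** The kernel $\mathcal K$ is stochastically increasing.

Ren et al. require $\mathcal K(k|h+1)\le\mathcal K(k|h)$ for every $k\le K$. Summing over $k<j$ shows that their condition implies Assumption 6.

**Theorem 2.** *If Assumptions 1–6 hold, then $V(h,k,m)$ is nonincreasing in each of $h$, $k$, and $m$, and $v(h)$ is nonincreasing in $h$.*

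We turn next to the form of an optimal policy.

**Definition 1.** A policy is a *match-based*, *kidney-based*, or *patient-based control limit policy* if the set of states at which it chooses $T$ has the form

$$
\{m<M^*(h,k)\},\qquad \{k<K^*(h,m)\},\qquad\text{or}\qquad \{h>H^*(k,m)\},
$$

respectively, for some function $M^*$, $K^*$, or $H^*$.

When $V$ is finite, let $\pi^*$ be the policy that chooses $T$ exactly when $T\in A^*(s)$.

**Theorem 3.** *If Assumptions 1–6 hold, then some match-based control limit policy is optimal. When $V$ is finite, $\pi^*$ is such a policy.*

**Theorem 4.** *If Assumptions 1–6 hold, then some kidney-based control limit policy is optimal. When $V$ is finite, $\pi^*$ is such a policy.*

The patient-based limit needs three more conditions. Let

$$
\delta_h=\mathcal H(H+1|h+1)-\mathcal H(H+1|h)
$$

be the increase in the one-period probability of death between adjacent patient states.

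**Assumption 7.** Whenever $h+2\le j\le H$,

$$
\sum_{i=j}^H\mathcal H(i|h)\le\sum_{i=j}^H\mathcal H(i|h+1).
$$

Ren et al. impose this for $j=h+1$ as well.

**Assumption 8.** For $h\le H-1$, $k\le K$, and all $m$,

$$
G(h,k,m)-G(h+1,k,m)\le(1-\mathcal D(h,k,m))\,\lambda\,\delta_h\,G(h+1,k,m).
$$

This is their condition with the denominator cleared. It bounds the relative loss in the one-period transplant reward in terms of the added risk of death.

**Assumption 9.** For $h\le H$ and all $j$,

$$
\bar{\mathcal Q}(j|h+1)-\bar{\mathcal Q}(j|h)\le\bar{\mathcal H}(j|h+1)-\bar{\mathcal H}(j|h).
$$

In words, the current patient state matters no more after a failure than after a period of waiting.

**Theorem 5.** *If Assumptions 1–9 hold, then some patient-based control limit policy is optimal. When $V$ is finite, $\pi^*$ is such a policy.*

## 4. Numerical Example

Take $H=K=2$, $M=1$, and $\lambda=1$, and suppress $m$. The remaining parameters are:

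- $c=6$ and $r=24$ for living patients and available kidneys;
- $\mathcal D(h,1)=0$ and $\mathcal D(h,2)=1/2$;
- $\mathcal Q=\mathcal H$, with $\mathcal H(2|1)=1$ and $\mathcal H(2|2)=\mathcal H(3|2)=1/2$;
- $\mathcal K(h|h)=1$ for $h=1,2,3$.

Assumptions 1–9 hold, and $V$ is finite because the expected lifetime is finite. The Bellman equation gives $v(2)=\max\{6+v(2)/2,\ 15+v(2)/4\}$, so $v(2)=20$. The other values follow:

| $h$ | $w(h)$ | $t(h,1)$ | $t(h,2)$ | $V(h,1)$ | $V(h,2)$ | $V(h,3)$ |
|---|---|---|---|---|---|---|
| 1 | 26 | 24 | 25 | 26 | 26 | 26 |
| 2 | 16 | 24 | 20 | 24 | 20 | 16 |

The function $V$ is monotone although $t(1,1)<t(1,2)$. Hence Theorem 2 cannot be proved by showing that each original action has a monotone value.

The example also shows that Assumptions 6 and 7 are strictly weaker than the original versions, which fail because $\mathcal K(2|2)>\mathcal K(2|1)$ and $\mathcal H(2|1)>\mathcal H(2|2)$.

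## 5. Conclusions and Future Research

Under Assumptions 1–6, the possibility of transplant failure can make the value of accepting nonmonotone, but adding dominated actions restores the usual monotonicity argument. The match-based and kidney-based limits then follow from one inequality. With Assumptions 7–9, a telescoping sum gives the patient-based limit. It would be useful to find weaker replacements for Assumptions 8 and 9, since Ren et al. report that Assumption 9 fails in their numerical experiments.

## Appendix A. Proofs

We use one elementary fact (cf. Puterman, 2014, Lemma 4.7.2).

**Lemma 1.** *Let $p,p'$ be probability vectors on $\{1,\dots,n\}$ with tail sums $\bar p,\bar p'$. For any real function $f$,*

$$
\sum_i p(i)f(i)-\sum_i p'(i)f(i)=\sum_{j=2}^n\bigl(\bar p'(j)-\bar p(j)\bigr)\bigl(f(j-1)-f(j)\bigr).\tag{1}
$$

*In particular, the left side is nonnegative if $\bar p'\ge\bar p$ and $f$ is nonincreasing.*

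*Proof.* Substitute $f(i)=f(1)-\sum_{j=2}^i(f(j-1)-f(j))$ and exchange the sums. ∎

### Proof of Theorem 2

Let $U$ be finite, nonnegative, and nonincreasing. Then

$$
v_U(h)\ \ge\ \sum_{k,m}\mathcal K(k|h)\mathcal M(m)U(h+1,k,m)\ \ge\ v_U(h+1),
$$

where the second inequality uses Lemma 1 and Assumption 6. So $v_U$ is nonincreasing. By Lemma 1 and Assumptions 2, 4, and 5, the functions $w_U$ and $q_U$ are nonincreasing and $q_U\le w_U$.

We claim that, at every $s=(h,k,m)$,

$$
(BU)(s)=\max\Bigl\{\,w_U(h),\ \max_{\mathcal D(s)\le d\le1}\bigl[(1-d)\,r(s)+d\,q_U(h)\bigr]\Bigr\}.\tag{2}
$$

Indeed, the bracket is affine in $d$, so only the endpoints matter. The endpoint $d=1$ gives $q_U(h)\le w_U(h)$ and adds nothing. For $k\le K$ the other endpoint gives $t_U(s)$, and for $k=K+1$ there is no other endpoint.

Now increase any coordinate of $s$. The term $w_U(h)$ does not increase. For each fixed $d$, the bracket does not increase, by Assumption 1. The interval $[\mathcal D(s),1]$ can only shrink, by Assumption 3. Hence $BU$ is nonincreasing.

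For $\lambda<1$, it follows that $V=\lim B^n0$ is nonincreasing. Taking $U=V$ above shows that $v$ is nonincreasing and $q\le w$. These conclusions pass to $\lambda=1$ by Remark 1. ∎

In the next two proofs, $V$ is finite and we show that $\pi^*$ has the stated form. For $\lambda<1$, Theorem 1 shows that $\pi^*$ is optimal, which completes the proofs. Appendix B finishes the case $\lambda=1$.

### Proof of Theorems 3 and 4

For $k\le K$, the inequality $t(s)\ge w(h)$ is equivalent to

$$
r(s)\ \ge\ w(h)+\frac{\mathcal D(s)}{1-\mathcal D(s)}\bigl(w(h)-q(h)\bigr).
$$

This is a rearrangement of the inequality used by Ren et al. Its left side is nonincreasing in $(k,m)$. Since $q\le w$, its right side is nondecreasing in $(k,m)$. So if $\pi^*$ accepts an offer, it still accepts after $k$ or $m$ is lowered. ∎

### Proof of Theorem 5

The estimates condense those of Ren et al. (2022), who build on Alagoz et al. (2004, 2007). Fix $k\le K$ and $m$, and suppress them. It suffices to show that

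$$
t(h+1)<w(h+1)\quad\Longrightarrow\quad t(h)<w(h).
$$

Suppose that $t(h+1)<w(h+1)$. Both sides vanish at death, so $h\le H-1$. Moreover,

$$
G(h+1)\le t(h+1)<w(h+1)\le v(h+1).\tag{3}
$$

Put $L=\lambda[(\mathcal Hv)(h)-(\mathcal Hv)(h+1)]$. By (1),

$$
L=\lambda\sum_{j=2}^{H+1}\bigl(\bar{\mathcal H}(j|h+1)-\bar{\mathcal H}(j|h)\bigr)\bigl(v(j-1)-v(j)\bigr).\tag{4}
$$

Both factors in each term are nonnegative, by Assumption 4 and Theorem 2. The first factor equals $\delta_h$ for $j=H+1$, and Assumption 7 makes it at least $\delta_h$ for $h+2\le j\le H$. Keeping only these terms and telescoping gives $L\ge\lambda\delta_hv(h+1)$, because $v(H+1)=0$. With (3) and Assumption 8, this yields

$$
G(h)-G(h+1)\le(1-\mathcal D(h))L .
$$

Next, write (4) with $\mathcal Q$ in place of $\mathcal H$ and compare term by term. Assumption 9 gives

$$
\lambda[(\mathcal Qv)(h)-(\mathcal Qv)(h+1)]\le L .
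$$

Since $t(h)=G(h)+\lambda\mathcal D(h)(\mathcal Qv)(h)$, with $\mathcal D(h+1)\ge\mathcal D(h)$ and $\mathcal Qv\ge0$, we obtain

$$
t(h)-t(h+1)\ \le\ (1-\mathcal D(h))L+\mathcal D(h)L\ =\ L\ \le\ w(h)-w(h+1).
$$

The last step uses Assumption 2. Therefore $t(h)-w(h)\le t(h+1)-w(h+1)<0$. ∎

## Appendix B. Optimal Policies Without Discounting

Let $\lambda=1$. A policy that attains the maximum in an undiscounted Bellman equation is not automatically optimal, so Theorems 3–5 need the following verification. Theorem 2 does not depend on it.

### B.1. Finite Values

There are finitely many stationary policies, so one of them, $\sigma$, is optimal along a sequence $\lambda\uparrow1$. By Remark 1, $f_\sigma=V$ at $\lambda=1$. Conditioning on the first step shows that $\sigma(s)\in A^*(s)$ at every triple $s$.

Set $e=V-f_{\pi^*}\ge0$, with $e(P)=0$. Both $V$ and $f_{\pi^*}$ satisfy the one-step equation of $\pi^*$, so $e(s)$ equals the expected value of $e$ after one step under $\pi^*$. The set $C$ on which $e$ is maximal is therefore closed under $\pi^*$.

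Suppose that this maximum is positive, so that $P\notin C$. Transplanting reaches $P$ with positive probability, so $\pi^*$ waits throughout $C$. By the definition of $\pi^*$, this means $A^*(s)=\{W\}$ on $C$. Hence $\sigma=\pi^*$ on the closed set $C$, which gives $e=0$ there, a contradiction. Thus $\pi^*$ is optimal.

### B.2. Infinite Values

Let $R=\max r$ and $y=\max\{w,R\}$. Since $q\le w$, we have $w(h)\le V(h,k,m)\le y(h)$. Therefore

$$
I=\{h:v(h)=\infty\}=\{h:w(h)=\infty\},
$$

and $I$ is an initial segment of $\{1,\dots,H\}$ by Theorem 2.

For $h\notin I$, both $w(h)$ and $q(h)$ are finite, so neither $\mathcal H$ nor $\mathcal Q$ leads from $h$ into $I$. The model restricted to $S_H\setminus I$ inherits the assumptions and has finite value. Use its optimal policy $\pi^*$ outside $I$, and wait on $I$. This policy has the required control limit forms, and it remains to show that it earns an infinite reward from $I$.

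Let $z(h)$ be the value of waiting forever. For $\lambda<1$, the inequalities $v\le y$ and $y\ge R$ give

$$
y-R\le c+\lambda\mathcal H(y-R).
$$

Iterating yields $w\le y\le z+R$. Letting $\lambda\uparrow1$ shows that $z=\infty$ on $I$.

Outside $I$ we have $z\le w<\infty$. So the expected reward that a patient who always waits collects after leaving $I$ is at most $\max_{h\notin I}z(h)<\infty$. The expected reward collected while in $I$ must then be infinite, and our policy collects that same reward. ∎
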